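# DEGREE THRESHOLDS IN RLHF: RECOVERING SOCIAL CHOICE AXIOMS WITH REWARDS OF LOGARITHMIC DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward models in Reinforcement Learning from Human Feedback (RLHF) can reverse a preference on which all labelers agree. Recent work shows that a polynomial Bradley–Terry reward trained on majority labels satisfies Pareto optimality and three majoritarian axioms once it can interpolate on the $n$ candidates. The degree guaranteed to suffice there is $n-1$, unless the features are generic. We determine the worst-case degree, up to absolute constants, at every small feature resolution. For features in the unit ball of $\mathbb R^d$ at mutual distance at least $\Delta$, the threshold for each of the four axioms is

$$\Theta\Big(\min\Big\{n,\ \frac d\Delta,\ \frac1\Delta\Big(1+\frac{\log n}{\log(1/\Delta)}\Big)\Big\}\Big).$$

At fixed resolution the degree is therefore logarithmic in the number of candidates, in every dimension and without genericity. The upper bound also covers one reward shared by many prompts. It rests on a dimension-free interpolation theorem, proved by comparing two estimates on the growth of the Hilbert function of the features. The lower bound holds for unanimous voters and every differentiable penalty. We also treat weight decay, which the earlier guarantee excludes. For normalized features in high dimension, securing the axioms at every strength of weight decay takes degree $\Theta(\Delta^{-2}\log n)$.

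## 1 INTRODUCTION

Large language models are commonly aligned by RLHF (Ouyang et al., 2022). Labelers compare responses, a reward is fitted to their comparisons under the Bradley–Terry (BT) model (Bradley & Terry, 1952), and the language model is trained against that reward.

When labelers disagree, the fitting step acts as a voting rule. It can then be tested against Pareto optimality (PO), majority consistency (MC), pairwise majority consistency (PMC), and Condorcet consistency (CC).

The outcome depends on the reward class. Unrestricted BT rewards rank by the Borda count, which satisfies only the first of these axioms (Siththaranjan et al., 2024). Linear rewards lose even PO (Ge et al., 2024), as do polynomials of any fixed degree (Hollender & Kraiczy, 2026).

Anonymous (2026) obtains a positive result by fixing the candidates first. With a penalty on the candidates' scores, the polynomial estimator equals the unrestricted one from an interpolation degree $k_*$ onward, and majority labels then give all four axioms. That work computes $k_*$ for generic features. For all other features its bound is $k_*\le n-1$. It concerns one prompt at a time and does not extend to weight decay. This leaves the following question.

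*Which degree, chosen before the candidates are known, is enough to secure the axioms?*

The bound $n-1$ is attained by collinear features, but a long list of collinear points in the unit ball must contain near-duplicates. We therefore keep track of the separation $\Delta$ between features, and define

$$\kappa(n,d,\Delta)=\min\Big\{n,\ \frac d\Delta,\ \frac1\Delta\Big(1+\frac{\log n}{\log(1/\Delta)}\Big)\Big\}. \tag{1.1}$$

Table 1 lists the results.

Table 1: Polynomial BT rewards of degree $k$ on at most $n$ candidates. Positive rows use majority labels and also give PO under standard labels. The first row uses standard labels, and the other negative rows hold for both. Parameter ranges are given in the theorems.

| Penalty | Features | Degree | Axioms | Source |
|---|---|---|---|---|
| None | chosen after $k$ | any fixed $k$ | PO, PMC can fail | Hollender & Kraiczy (2026) |
| Score | distinct | $k\ge n-1$ | all hold | Anonymous (2026) |
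| Score | generic | $\binom{d+k}{k}\ge n$ | all hold | Anonymous (2026) |
| Score | separated | $k\ge27\kappa$ | all hold | **Theorem 3.1** |
| Any differentiable | separated | $k\le\kappa/300$ | each can fail | **Theorem 3.2** |
| Bombieri weight decay | separated, unit norm | $k\ge4\Delta^{-2}\log(2n^2)$ | all hold | **Theorem 4.1** |
| Any fixed weight decay | separated, unit norm | $k\le\frac12\Delta^{-2}\log n$ | each can fail | **Theorem 4.2** |

**Main technical result: the sharp degree.** Every $\Delta$-separated candidate set has $k_*\le27\kappa$, and some such set defeats all four axioms at every degree up to $\kappa/300$ (Section 3). For fixed $\Delta$, this lowers the guaranteed degree from linear to logarithmic in $n$. For example, a billion responses at separation $0.1$ need degree at most $578$, whatever the dimension and however they are divided among prompts.

**The penalty changes the threshold.** Weak weight decay needs no more degree than the score penalty. A guarantee valid at every strength of weight decay is also available, but in high dimension it costs $\Theta(\Delta^{-2}\log n)$. No fixed quadratic penalty on the coefficients does better (Section 4).

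### 1.1 RELATED WORK

Halpern et al. (2026) survey RLHF as social choice. The closest work to ours is Anonymous (2026), whose estimator, majority labels, and reduction of the axioms to interpolation we adopt. The counterexamples of Ge et al. (2024) and Hollender & Kraiczy (2026) use linear voters and place two candidates very close together. Ours keep the candidates apart and allow arbitrary rankings, which is the domain of the positive results. Nasipuri et al. (2026) enforce the axioms by a different route, adding a slack variable for each candidate to a linear reward.

Interpolation at separated points is well studied. On the sphere in $\mathbb R^d$, any degree above $2.5\pi d/q$ suffices at geodesic separation $q$ (Kunis, 2009; see Kunis et al., 2019, Lemma 3.13 of the arXiv version). The recent condition of Gabet et al. (2026) for Fourier matrices is also linear in $d$. Friedland & Yomdin (2026) obtain conditioning bounds in the ball at degrees of at least $n-1$. The folklore diagonal-dominance argument with a Chebyshev peak at each point gives $O(\Delta^{-1}\log n)$, which loses a factor of up to $\log(1/\Delta)$. Theorem 3.1 implies the degree bounds $n-1$, $O(d/\Delta)$, and $O(\Delta^{-1}\log n)$ up to constants. To our knowledge, its dimension-free rate is new.

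Our proofs borrow several ideas. The second-moment estimate in Lemma A.1 is a smoothed version of the off-diagonal bound for reproducing kernels of Berman & Ortega-Cerdà (2018, Theorem 17 of the arXiv version). Lemma A.2 is an elementary substitute for the growth theorem of Macaulay (1927). The lower bounds use the lattice rules of Korobov (1959) and the expansion of positive definite kernels on spheres due to Schoenberg (1942).

## 2 PRELIMINARIES

**Reward modeling.** There are $N$ candidates, partitioned by prompt into sets $\mathcal Y_x$ with $2\le|\mathcal Y_x|\le n$. With a single prompt we take $N=n$. Each prompt has a complete profile, meaning that each of its voters submits a strict ranking of $\mathcal Y_x$. Let $P_{ij}$ be the fraction of them who prefer $i$ to $j$. We consider

$$\text{standard labels: } q_{ij}=P_{ij},\qquad \text{majority labels: } q_{ij}=\mathbb 1[P_{ij}>\tfrac12]+\tfrac12\mathbb 1[P_{ij}=\tfrac12].$$

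For $i\in\mathcal Y_x$ and $r\in\mathbb R^N$, put $b_i=\sum_j q_{ij}$ and $\widehat b_i(r)=\sum_j\sigma(r_i-r_j)$. Both sums run over $\mathcal Y_x\setminus\{i\}$, and $\sigma$ is the logistic function. Thus $b$ is the Borda score for standard labels and the Copeland score for majority labels. The BT loss is

$$L_q(r)=\sum_x\sum_{\substack{i,j\in\mathcal Y_x\\ i\ne j}}q_{ij}\log(1+e^{r_j-r_i})=\sum_x\sum_{\substack{i,j\in\mathcal Y_x\\ i<j}}\log(e^{r_i}+e^{r_j})-\langle b,r\rangle, \tag{2.1}$$

with gradient $\widehat b(r)-b$. All logarithms are natural.

**Polynomial score spaces.** The candidates have distinct features $\phi_1,\dots,\phi_N\in\mathbb R^d$. After rescaling, $\|\phi_i\|\le1$. Let $\mathcal P_k$ be the polynomials of total degree at most $k$, and write $p(\phi)=(p(\phi_i))_{i\le N}$. The *Hilbert function* and the *interpolation degree* of the features are

$$h(k)=\dim\{p(\phi):p\in\mathcal P_k\},\qquad k_*=\min\{k:h(k)=N\}.$$

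A product of $N-1$ affine functions isolates any one feature, so $k_*\le N-1$.

Let $H$ subtract the mean within each prompt. For $\lambda>0$, the *score-penalized estimator* $r^{(k)}$ minimizes $L_q(r)+\frac\lambda2\|r\|^2$ over $\{Hp(\phi):p\in\mathcal P_k\}$. The unrestricted estimator $r^\star$ minimizes the same objective over $\mathbb R^N$. Both are unique by strong convexity. Since $L_q(Hr)=L_q(r)$, we have $Hr^\star=r^\star$. Hence $r^{(k)}=r^\star$ whenever $k\ge k_*$.

**Definition 2.1** (Separation)**.** The features are *$(\Delta,M)$-separated* if the open ball of radius $\Delta$ around each feature contains at most $M$ features, counting those of all prompts. When $M=1$ they are *$\Delta$-separated*.

### 2.1 RLHF AND SOCIAL CHOICE

**Definition 2.2** (Axioms)**.** Within each prompt, a reward $r$ satisfies:

1. PO, if $P_{ij}=1$ implies $r_i>r_j$.
2. MC, if a candidate placed first by more than half of the voters has the strictly largest reward.
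3. PMC, if $r$ induces the relation $\{(i,j):P_{ij}>1/2\}$ whenever that relation is a strict total order.
4. CC, if a candidate $i$ with $P_{ij}>1/2$ for all $j\ne i$ has the strictly largest reward.

Call $r$ *faithful* if $r_i>r_j$ for all $i,j$ of the same prompt with $b_i-b_j\ge1$. The next lemma is a perturbed form of the ordering arguments of Siththaranjan et al. (2024) and Anonymous (2026). It allows pairwise majority ties.

**Lemma 2.1.** *A faithful reward satisfies PO under standard labels and all four axioms under majority labels. If $\|\mu r+\widehat b(r)-b\|_\infty<1/2$ for some $\mu\ge0$, then $r$ is faithful. In particular, $r^\star$ is faithful.*

## 3 POLYNOMIAL REWARD MODELS

How far below $N-1$ must the interpolation degree fall when the candidates are distinguishable? Our main theorem answers this with no assumption on the dimension or on algebraic relations among the features.

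**Theorem 3.1** (Dimension-free interpolation)**.** *Let the $N$ features be $(\Delta,M)$-separated in the unit ball of $\mathbb R^d$, and put $R=\lceil1/\Delta\rceil$. Then*

$$k_*<6MR\Big(1+\frac{\log N}{\log(R+1)}\Big). \tag{3.1}$$

*If $M=1$ and $\Delta\le1/2$, then $k_*\le27\,\kappa(N,d,\Delta)$. At every degree that meets one of these bounds, $r^{(k)}=r^\star$ for all profiles and all $\lambda>0$.*

The proof argues by contradiction. If interpolation fails, some signed weighting of the features annihilates all low-degree polynomials. We build a polynomial kernel that must place half of its squared mass on pairs of opposite sign, which are at least $\Delta$ apart. This forces $h$ to grow by a factor of $9/2$ within $3R$ degrees. A count of monomials shows that no set of $N$ points sustains this rate beyond degree $3R\log N/\log(R+1)$.

In particular, if $\Delta\le1/2$, any $\Delta$-separated set with $N\le\Delta^{-s}$ has $k_*<9(1+s)/\Delta$. This is the rate for a subset of $\mathbb R^s$, although the set need not lie near any low-dimensional subspace or manifold.

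The linear dependence on $M$ is necessary. Placing $M$ nearly equal collinear points at each of $\lfloor1/\Delta\rfloor$ sites spaced $2\Delta$ apart on a diameter gives $k_*=M\lfloor1/\Delta\rfloor-1$.

Interpolation is only a sufficient condition for the axioms. One might hope that MC and CC, which constrain only the winner, hold much earlier, or that another penalty helps. The next theorem excludes both possibilities.

**Theorem 3.2** (Matching lower bound)**.** *Let $n\ge6$, $d\ge2$, and $0<\Delta\le1/300$. There is a prompt with at most $n$ candidates, whose features are $\Delta$-separated unit vectors in $\mathbb R^d$, and there are two unanimous profiles with the following property.*

*Let $1\le k\le\kappa(n,d,\Delta)/300$, and let $\Omega:\mathcal P_k\to\mathbb R$ be any differentiable penalty, which may depend on the features but not on the profile. For each profile, take any minimizer of $L_q(p(\phi))+\Omega(p)$. Then at least one of the two minimizers gives the voters' first choice a strictly smaller reward than their second choice.*

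**Axiomatic implications.** On a unanimous profile the two kinds of labels coincide, and the reversal in Theorem 3.2 violates all four axioms at once. The score penalty is the case $\Omega(p)=\frac\lambda2\|Hp(\phi)\|^2$. Combining the two theorems with Lemma 2.1 gives the threshold.

**Corollary 3.3** (Sharp degree for each axiom)**.** *Let $n\ge6$, $d\ge2$, $0<\Delta\le1/300$, and $\lambda>0$. Fix one of PO, MC, PMC, and CC. Let $k_{\rm ax}$ be the least positive degree at which the score-penalized estimator with majority labels satisfies this axiom on every profile over every $\Delta$-separated set of at most $n$ features in the unit ball of $\mathbb R^d$. Then*

$$\kappa(n,d,\Delta)/300<k_{\rm ax}\le27\,\kappa(n,d,\Delta).$$

*The same bounds hold for PO with standard labels.*

For one reward shared by $T$ prompts we have $N\le nT$. At fixed separation, the degree that secures the axioms on all prompts simultaneously therefore grows only logarithmically in $T$. Proofs are in Appendices A and B.

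## 4 REWARD MODELS WITH WEIGHT DECAY

Practical training usually penalizes coefficients. Anonymous (2026, Appendix C.6) points out that interpolation alone then no longer determines the ranking. By *weight decay* we mean the estimator

$$\widehat p_\lambda=\operatorname*{arg\,min}_{p\in\mathcal P_k}\ L_q(p(\phi))+\frac\lambda2\|p\|^2, \tag{4.1}$$

where the norm comes from any inner product on $\mathcal P_k$. Let $\mathcal K$ be its reproducing kernel, and let $G=(\mathcal K(\phi_i,\phi_j))_{i,j}$. For weak penalties, the degree of Theorem 3.1 still suffices.

**Proposition 4.1** (Weak weight decay)**.** *If $k\ge k_*$, the least eigenvalue $\nu$ of $G$ is positive. For every $0<\lambda<\nu/(4nN)$, the reward $\widehat p_\lambda(\phi)$ is faithful on all profiles.*

To remove the restriction on $\lambda$, we use the scaled Bombieri norm, whose kernel is the usual polynomial kernel:

$$\Big\|\sum_{|\alpha|\le k}\theta_\alpha z^\alpha\Big\|^2=2^k\sum_{|\alpha|\le k}\frac{\alpha!\,(k-|\alpha|)!}{k!}\,\theta_\alpha^2,\qquad \mathcal K(z,z')=\Big(\frac{1+\langle z,z'\rangle}2\Big)^k. \tag{4.2}$$

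**Theorem 4.1** (Recovery at every strength)**.** *Suppose that the features are $\Delta$-separated unit vectors and $k\ge4\Delta^{-2}\log(2nN)$. With the norm (4.2), the reward $\widehat p_\lambda(\phi)$ is faithful for all profiles and all $\lambda>0$.*

The quadratic dependence on $1/\Delta$ cannot be avoided by changing the norm.

**Theorem 4.2** (No fixed norm does better)**.** *Let $n\ge6$, $0<\Delta\le1/2$, $d\ge10\Delta^{-2}\log n$, and $1\le k\le\frac12\Delta^{-2}\log n$. For every inner product on $\mathcal P_k$, there is a prompt with at most $n$ candidates, $\Delta$-separated unit features, and a unanimous profile with the following property. For all sufficiently large $\lambda$, the estimator $\widehat p_\lambda$ gives the voters' first choice a strictly smaller reward than their second choice.*

**Axiomatic implications.** Consider one prompt with normalized features in high dimension, and a norm chosen before the features. With majority labels, the degree needed for any one axiom to hold at all $\lambda$ is $\Theta(\Delta^{-2}\log n)$. When $n\ge1/\Delta$, this exceeds the threshold for the score penalty by a factor of order $\Delta^{-1}\log(1/\Delta)$. Proofs are in Appendix C.

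## 5 CONCLUSION

At a fixed feature resolution, polynomial BT rewards with majority labels satisfy all four axioms at a degree logarithmic in the size of the training set. We found the worst-case order of this degree for the score penalty and, in high dimension, for weight decay.

The results have limits. They concern training candidates, and sharing a reward requires separation across prompts as well as within them. For generic features, the exact value of $k_*$ in Anonymous (2026) can be much smaller than our worst-case bound. Our lower bounds do not restrict voters to linear utilities, and we have not optimized the constants. Guarantees on unseen prompts remain open.

## A PROOFS OF THE UPPER BOUND FOR POLYNOMIAL REWARD MODELS

We first prove Lemma 2.1. We then establish two estimates on the Hilbert function and combine them to prove Theorem 3.1.

### A.1 PROOF OF LEMMA 2.1

We check that every comparison demanded by the relevant axioms has $b_i-b_j\ge1$. If $P_{ij}=1$, transitivity of the ballots gives $P_{il}\ge P_{jl}$ for every third candidate $l$. Both labels are nondecreasing in $P$, and $q_{ij}-q_{ji}=1$. This settles PO.

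Under majority labels, a Condorcet winner has score $|\mathcal Y_x|-1$, and each rival has at most $|\mathcal Y_x|-2$. A majority winner is a Condorcet winner. If the majority relation is a total order, the scores along it are $|\mathcal Y_x|-1,\dots,0$. This settles CC, MC, and PMC.

For the second claim, fix a prompt and set $\chi(t)=\mu t+\sum_{l\in\mathcal Y_x}\sigma(t-r_l)-\frac12$. This function is strictly increasing, and $\chi(r_i)=\mu r_i+\widehat b_i(r)$. If $b_i-b_j\ge1$, then

$$\chi(r_i)>b_i-\tfrac12\ge b_j+\tfrac12>\chi(r_j),$$

so $r_i>r_j$. Finally, optimality of $r^\star$ gives $\lambda r^\star+\widehat b(r^\star)-b=0$. □

### A.2 A DEPENDENCE FORCES FAST GROWTH

**Lemma A.1.** *Let $\{\phi_i\}$ be a nonempty finite $\Delta$-separated subset of the unit ball, with Hilbert function $h$. Let $t\ge0$ and $W\ge1$ be integers. Suppose that there are reals $u_i$, all nonzero, with $\sum_iu_ip(\phi_i)=0$ for every $p\in\mathcal P_{2(t+W-1)}$. Then*

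$$h(t+W)\ge\frac{(W\Delta)^2}{2}\,h(t).$$

*Proof.* Put $\mathcal U_s=\{(|u_i|^{1/2}p(\phi_i))_i:p\in\mathcal P_s\}$ and $\mathcal U_{-1}=\{0\}$. These spaces increase to the whole space, and $\dim\mathcal U_s=h(s)$. Let $\Pi_s$ be the orthogonal projection onto $\mathcal U_s\cap\mathcal U_{s-1}^\perp$, so that $\sum_{s\ge0}\Pi_s=I$. Define

$$f(s)=\min\Big\{1,\frac{(t+W-s)_+}{W}\Big\},\qquad Q=\sum_{s\ge0}f(s)\Pi_s,\qquad \mathcal E=\sum_{i,j}\|\phi_i-\phi_j\|^2Q_{ij}^2.$$

The matrix $Q$ is symmetric, its range lies in $\mathcal U_{t+W-1}$, and $\|Q\|_F^2\ge h(t)$. We bound $\mathcal E$ from both sides.

**Lower bound.** Let $S=\operatorname{diag}(\operatorname{sgn}u_i)$. If $v,v'\in\mathcal U_{t+W-1}$ come from $p,p'\in\mathcal P_{t+W-1}$, then

$$v^\top Sv'=\sum_iu_i\,p(\phi_i)p'(\phi_i)=0.$$

Hence $QSQ=0$, and

$$0=\operatorname{tr}(SQSQ)=\sum_{i,j}\operatorname{sgn}(u_iu_j)\,Q_{ij}^2.$$

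The pairs with $u_iu_j<0$ therefore carry exactly half of $\|Q\|_F^2$. Each such pair is at distance at least $\Delta$, so

$$\mathcal E\ge\frac{\Delta^2}{2}\,h(t). \tag{A.1}$$

**Upper bound.** Let $Z_a$ be the diagonal matrix of the $a$th coordinates of the features. Then $\sum_aZ_a^2\preceq I$ and $\mathcal E=\sum_a\|Z_aQ-QZ_a\|_F^2$. Since

$$\Pi_{s'}(Z_aQ-QZ_a)\Pi_s=(f(s)-f(s'))\,\Pi_{s'}Z_a\Pi_s,$$

we obtain

$$\mathcal E=\sum_{s,s'\ge0}(f(s)-f(s'))^2c_{ss'},\qquad c_{ss'}=\sum_a\|\Pi_{s'}Z_a\Pi_s\|_F^2.$$

The array $c$ is symmetric. Since $Z_a\mathcal U_s\subseteq\mathcal U_{s+1}$, it vanishes for $s'\ge s+2$, and hence whenever $|s-s'|\ge2$. Its row sums satisfy

$$\sum_{s'}c_{ss'}=\operatorname{tr}\Big(\Pi_s\sum_aZ_a^2\Big)\le\operatorname{rank}\Pi_s.$$

Every nonzero term in the sum over $s,s'$ has $|s-s'|=1$, $s\le t+W$, and $|f(s)-f(s')|=1/W$. Thus

$$\mathcal E\le\frac1{W^2}\sum_{s\le t+W}\operatorname{rank}\Pi_s=\frac{h(t+W)}{W^2}. \tag{A.2}$$

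Comparing (A.1) with (A.2) proves the lemma. □

### A.3 A SMALL SET FORCES SLOW GROWTH

**Lemma A.2.** *Let $h$ be the Hilbert function of a nonempty set of at most $N$ points in $\mathbb R^d$. Let $R\ge1$ be an integer and $D=\log N/\log(R+1)$. For every integer $s\ge\lfloor RD\rfloor$,*

$$h(s+1)\le\Big(1+\frac{D}{s+1-RD}\Big)h(s).$$

*Proof.* Write $\mathbb N=\{0,1,\dots\}$. Call a subset of $\mathbb N^j$ a *lower set* if it is closed under decreasing coordinates.

**Growth of a lower set.** Let $\mathcal B\subseteq\mathbb N^j$ be a lower set, and let $h_{\mathcal B}(m)$ count its elements with $|\beta|\le m$. For $m\ge0$ we claim that

$$(m+1)\,h_{\mathcal B}(m+1)\le(m+1+j)\,h_{\mathcal B}(m). \tag{A.3}$$

With all sums restricted to $\mathcal B$,

$$(m+1)\,h_{\mathcal B}(m+1)=\sum_{|\beta|\le m}(m+1-|\beta|)+\sum_{a=1}^j\ \sum_{|\beta|\le m+1}\beta_a.$$

Subtracting the $a$th unit vector maps the elements with $\beta_a\ge1$ and $|\beta|\le m+1$ injectively into those with $|\beta|\le m$. The double sum is therefore at most

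$$\sum_{|\beta|\le m}\sum_{a=1}^j(\beta_a+1)=\sum_{|\beta|\le m}(|\beta|+j),$$

which gives (A.3).

**Standard monomials.** List the monomials in graded lexicographic order. Let $\mathcal M\subseteq\mathbb N^d$ consist of those $\alpha$ for which $z^\alpha$, restricted to the points, is not a linear combination of earlier monomials. Then $|\mathcal M|\le N$ and $h=h_{\mathcal M}$.

Multiplication by a variable preserves the order. A multiple of a rejected monomial is therefore rejected, and $\mathcal M$ is a lower set. Counting the divisors of $z^\alpha$ gives

$$\prod_a(1+\alpha_a)\le N\qquad(\alpha\in\mathcal M). \tag{A.4}$$

**Reduction to few variables.** Group the elements $\alpha\in\mathcal M$ by their truncation $\gamma=(\min\{\alpha_a,R\})_a$. Fix one group and let $J=\{a:\gamma_a=R\}$.

By (A.4), $(R+1)^{|J|}\le N$, so $|J|\le D$. Concavity of the logarithm gives $\gamma_a\le R\log(1+\gamma_a)/\log(1+R)$. Summing over $a$ and using (A.4) again, we get $|\gamma|\le RD$. As $|\gamma|$ is an integer, $|\gamma|\le s$.

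The group equals $\gamma+\mathcal B_\gamma$ for a lower set $\mathcal B_\gamma\subseteq\mathbb N^J$. Applying (A.3) with $m=s-|\gamma|$ gives

$$h_{\mathcal B_\gamma}(s+1-|\gamma|)\le\Big(1+\frac D{s+1-RD}\Big)h_{\mathcal B_\gamma}(s-|\gamma|).$$

Summing over the groups proves the lemma. □

### A.4 PROOF OF THEOREM 3.1

Put

$$D=\frac{\log N}{\log(R+1)}>0,\qquad t=\lfloor3RD\rfloor,\qquad W=3R,\qquad k_0=2(t+W-1).$$

Then $k_0\le6R(1+D)-2$.

**Separated features.** We show that every $\Delta$-separated set of at most $N$ points in the unit ball has interpolation degree at most $k_0$. Otherwise, some nonzero vector $u$ is orthogonal to $p(\phi)$ for all $p\in\mathcal P_{k_0}$. Discard the points with $u_i=0$, and let $h$ be the Hilbert function of those that remain.

Since $W\Delta\ge3$, Lemma A.1 gives $h(t+W)\ge\frac92h(t)$. For $s\ge t$ we have $s+1-RD>2RD$, so Lemma A.2 gives

$$h(t+W)\le\Big(1+\frac1{2R}\Big)^{3R}h(t)\le e^{3/2}h(t).$$

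As $h(t)\ge1$ and $e^{3/2}<4.49$, this is a contradiction.

**Near-duplicates.** For general $M$, join two features when their distance is less than $\Delta$. This graph has maximum degree at most $M-1$. Greedy coloring splits the features into at most $M$ classes, each $\Delta$-separated.

Fix $i$, and choose an affine function $\psi$ that vanishes at $\phi_i$ and at no other feature. For each class not containing $\phi_i$, take $p\in\mathcal P_{k_0}$ equal to $1/\psi$ on that class. Then $1-\psi p$ vanishes on the class and equals $1$ at $\phi_i$. (The existence of such a polynomial also appears in Kunis et al., 2019.)

Multiply these polynomials together with one in $\mathcal P_{k_0}$ that equals $1$ at $\phi_i$ and $0$ on the rest of its class. The product is $1$ at $\phi_i$ and $0$ at all other features. Hence

$$k_*\le k_0+(M-1)(k_0+1)<6MR(1+D),$$

which is (3.1).

**The bound in terms of $\kappa$.** Let $M=1$ and $\Delta\le1/2$. Then $R\le3/(2\Delta)$, so $k_*<9(1+D)/\Delta$. We have $D\le\log N/\log(1/\Delta)$. Comparing volumes gives $N\le(1+2/\Delta)^d\le(R+1)^{2d}$, so also $1+D\le3d$. Together with $k_*\le N-1$, these bounds give $k_*\le27\kappa(N,d,\Delta)$. The equality $r^{(k)}=r^\star$ for $k\ge k_*$ was shown in Section 2. □

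## B PROOFS OF THE LOWER BOUND FOR POLYNOMIAL REWARD MODELS

We construct two separated sets with equal low-order moments and then turn them into profiles. Throughout, $n,d,\Delta$ are as in Theorem 3.2, and $\kappa=\kappa(n,d,\Delta)$.

### B.1 TWO SETS WITH EQUAL MOMENTS

**Lemma B.1.** *There are disjoint sets $A,A'$ of $\ell$ unit vectors each in $\mathbb R^d$, with $3\le\ell\le n/2$, such that $A\cup A'$ is $\Delta$-separated and*

$$\sum_{z\in A}p(z)=\sum_{z\in A'}p(z)\qquad\text{whenever }\deg p\le\kappa/300. \tag{B.1}$$

*Proof.* Let $s=\lfloor\min\{d/2,\ \log n/\log(1/\Delta)\}\rfloor$. By (1.1), $\kappa\le\min\{n,2(s+1)/\Delta\}$.

**The case $s\le1$.** Take $\ell=\min\{\lfloor n/2\rfloor,\lfloor2/\Delta\rfloor\}\ge3$. Let $A$ and $A'$ be the alternate vertices of a regular $2\ell$-gon on a unit circle centered at the origin. Its side is $2\sin(\pi/(2\ell))\ge2/\ell\ge\Delta$.

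Averaging a trigonometric polynomial of degree at most $\ell-1$ over either set returns its constant term. Since $\ell-1\ge\min\{n/4,1/\Delta\}\ge\kappa/4$, (B.1) follows.

**The case $s\ge2$.** By Bertrand's postulate, there is a prime $\ell$ with

$$\tfrac12(6\Delta)^{-s}\le\ell\le(6\Delta)^{-s}.$$

Then $2\ell\le\Delta^{-s}\le n$ and $\ell\ge1/(72\Delta^2)\ge4/\Delta$. Map $\mathbb Z_\ell^s$ into the unit sphere of $\mathbb C^s=\mathbb R^{2s}\subseteq\mathbb R^d$ by

$$E(y)=s^{-1/2}\big(e^{2\pi\mathrm i y_a/\ell}\big)_{a\le s}.$$

If $w$ represents $y-y'$ with entries in $[-\ell/2,\ell/2]$, then

$$\|E(y)-E(y')\|\ge\frac{4\|w\|_2}{\ell\sqrt s}\ge\frac{4\|w\|_1}{\ell s}. \tag{B.2}$$

Let $B(\rho)$ count the vectors $w\in\mathbb Z^s$ with $\|w\|_1\le\rho$. Then

$$B(\rho)\le2^s\binom{\lfloor\rho\rfloor+s}{s}\le\big(2e(1+\rho/s)\big)^s.$$

Draw $v,v'$ independently and uniformly from $\mathbb Z_\ell^s$, and set

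$$A=\{E(jv):j\in\mathbb Z_\ell\},\qquad A'=\{E(jv+v'):j\in\mathbb Z_\ell\}.$$

*Separation.* Call an element of $\mathbb Z_\ell^s$ short if it has a representative with $\|w\|_1\le s\ell\Delta/4$. The fraction of short elements is at most $(2e(1/\ell+\Delta/4))^s\le(e\Delta)^s$.

Each $jv$ with $j\ne0$ is uniform, as is each $jv+v'$. The probability that one of these $2\ell-1$ elements is short is at most

$$2\ell(e\Delta)^s\le2(e/6)^s<\tfrac12.$$

If none is short, (B.2) shows that the $2\ell$ points are distinct and $\Delta$-separated.

*Moments.* Put $k_1=s/(100\Delta)$. Since $\kappa\le3s/\Delta$, we have $k_1\ge\kappa/300$. Moreover,

$$\frac{B(k_1)}\ell\le2\Big(12e\Big(\Delta+\frac1{100}\Big)\Big)^s\le2\Big(\frac{12e}{75}\Big)^s<\frac12.$$

In particular $k_1<B(k_1)<\ell$, so every $w$ with $0<\|w\|_1\le k_1$ is nonzero modulo $\ell$. For each such $w$, the event $\langle w,v\rangle\equiv0\pmod\ell$ has probability $1/\ell$. With probability greater than $1/2$, none of these events occurs.

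Some choice of $v,v'$ therefore meets both requirements. If $\deg p\le k_1$, then $p\circ E$ is a linear combination of the characters $y\mapsto e^{2\pi\mathrm i\langle w,y\rangle/\ell}$ with $\|w\|_1\le k_1$. Each character with $w\ne0$ sums to zero over both $\{jv\}$ and $\{jv+v'\}$. This proves (B.1). □

### B.2 PROOF OF THEOREM 3.2

Take as candidates the points of $A=\{a_1,\dots,a_\ell\}$ and $A'=\{a_1',\dots,a_\ell'\}$ from Lemma B.1. In the two profiles, all voters submit, respectively,

$$\begin{aligned}\tau:&\quad a_1\succ a_1'\succ a_2\succ\dots\succ a_\ell\succ a_2'\succ\dots\succ a_\ell',\\ \tau':&\quad a_1'\succ a_1\succ a_2'\succ\dots\succ a_\ell'\succ a_2\succ\dots\succ a_\ell.\end{aligned}$$

Let $b,b'$ be their score vectors. The difference $b-b'$ equals $1$ at $a_1$ and $-1$ at $a_1'$. For $j\ge2$, it equals $\ell-1$ at $a_j$ and $-(\ell-1)$ at $a_j'$.

Write $\delta(p)=p(a_1)-p(a_1')$. For $p\in\mathcal P_k$, (B.1) gives

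$$\langle b-b',p(\phi)\rangle=\delta(p)-(\ell-1)\delta(p)=-(\ell-2)\delta(p).$$

Let $\Psi,\Psi'$ be the two penalized objectives on $\mathcal P_k$. By (2.1),

$$\Psi-\Psi'=(\ell-2)\,\delta.$$

If $p$ minimizes $\Psi$ and $p'$ minimizes $\Psi'$, then

$$(\ell-2)\big(\delta(p')-\delta(p)\big)=\big[\Psi(p')-\Psi(p)\big]+\big[\Psi'(p)-\Psi'(p')\big]\ge0.$$

Equality would make $p'$ a minimizer of both objectives, so the gradient of $\Psi-\Psi'$ would vanish there. This is impossible, because $\ell\ge3$ and $\delta$ is a nonzero linear functional on $\mathcal P_k$ for $k\ge1$.

Hence $\delta(p)<\delta(p')$. Either $\delta(p)<0$, which reverses the top two candidates of $\tau$, or $\delta(p')>0$, which reverses the top two of $\tau'$. □

## C PROOFS FOR REWARD MODELS WITH WEIGHT DECAY

The objective in (4.1) is strongly convex, so $\widehat p_\lambda$ exists and is unique. Write $r=\widehat p_\lambda(\phi)$ and $g=b-\widehat b(r)$. The entries of $b$ and $\widehat b(r)$ lie in $[0,n-1]$. Together with the first-order condition, this gives

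$$\lambda\widehat p_\lambda=\sum_ig_i\,\mathcal K(\phi_i,\cdot),\qquad \lambda r=Gg,\qquad\|g\|_\infty\le n-1. \tag{C.1}$$

### C.1 PROOF OF PROPOSITION 4.1

For $k\ge k_*$, the evaluation functionals at the features are linearly independent on $\mathcal P_k$. Their Gram matrix $G$ is therefore positive definite.

Comparing $\widehat p_\lambda$ with the zero polynomial gives $\frac\lambda2\|\widehat p_\lambda\|^2\le L_q(0)\le nN/2$. By (C.1),

$$\nu\|g\|_2^2\le g^\top Gg=\lambda^2\|\widehat p_\lambda\|^2\le\lambda nN<\nu/4.$$

Thus $\|g\|_\infty<1/2$, and Lemma 2.1 applies with $\mu=0$. □

### C.2 PROOF OF THEOREM 4.1

For unit vectors, (4.2) gives $G_{ij}=(1-\|\phi_i-\phi_j\|^2/4)^k$. Hence $G_{ii}=1$, and for $i\ne j$,

$$0\le G_{ij}\le e^{-k\Delta^2/4}\le\frac1{2nN}.$$

By (C.1),

$$\|\lambda r+\widehat b(r)-b\|_\infty=\|(G-I)g\|_\infty\le\frac{(N-1)(n-1)}{2nN}<\frac12.$$

Lemma 2.1 applies with $\mu=\lambda$. □

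### C.3 PROOF OF THEOREM 4.2

**The configuration.** Put $J=\lfloor n/2\rfloor-1\ge2$ and $t_0=1-\Delta^2/2$, and fix a unit vector $z_0$.

There are unit vectors $v_1,\dots,v_J\perp z_0$ with pairwise inner products at most $1/3$. To see this, draw independent normalized sign vectors in an orthonormal basis of $z_0^\perp$. We have $d-1\ge36\log n$, so by Hoeffding's inequality a given pair fails with probability at most $e^{-(d-1)/18}\le n^{-2}$. There are fewer than $n^2$ pairs.

Set $z_l=t_0z_0+\sqrt{1-t_0^2}\,v_l$ for $1\le l\le J$. Then $\|z_l-z_0\|=\Delta$, and for distinct $l,l'\ge1$,

$$\|z_l-z_{l'}\|^2\ge\tfrac43\Delta^2(1-\Delta^2/4)\ge\Delta^2.$$

Projecting onto $z_0$ shows that $\|z_l+z_{l'}\|\ge2t_0>\Delta$ for all $l,l'\ge0$. The $2J+2\le n$ points $\pm z_0,\dots,\pm z_J$ are thus $\Delta$-separated. Let every voter submit

$$z_0\succ-z_0\succ-z_1\succ\dots\succ-z_J\succ z_1\succ\dots\succ z_J.$$

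We keep this ranking and give candidate $z$ the feature $Oz$, for an orthogonal matrix $O$ to be chosen.

**The limit of strong decay.** As $\lambda\to\infty$, (C.1) gives $r\to0$. Hence $g\to\bar b:=b-\widehat b(0)$, which differs from $b$ by a constant vector. It follows that

$$\lambda(r_{z_0}-r_{-z_0})\longrightarrow\Gamma(O):=\sum_z\bar b_z\big(\mathcal K(Oz_0,Oz)-\mathcal K(-Oz_0,Oz)\big).$$

It suffices to prove that $\mathbb E\,\Gamma(O)<0$ for Haar-distributed $O$.

**Averaging the kernel.** Let $C_j$ be the Gegenbauer polynomials for the sphere in $\mathbb R^d$, normalized by $C_j(1)=1$. They have the parity of $j$ and satisfy $C_0=1$, $C_1(t)=t$, and

$$(j+d-2)\,C_{j+1}(t)=(2j+d-2)\,t\,C_j(t)-j\,C_{j-1}(t). \tag{C.2}$$

On the sphere, each $p\in\mathcal P_k$ is a sum of spherical harmonics $p^{[j]}$ of degrees $j\le k$. The addition theorem and the orthogonality relations (Müller, 1966) give, for unit vectors $z,z'$,

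$$\mathbb E\,[p(Oz)p(Oz')]=\sum_{j\le k}\|p^{[j]}\|_{L^2}^2\,C_j(\langle z,z'\rangle),$$

where $L^2$ refers to the uniform probability measure. Summing over an orthonormal basis for the given inner product on $\mathcal P_k$ yields

$$\mathbb E\,\mathcal K(Oz,Oz')=\sum_{j\le k}w_j\,C_j(\langle z,z'\rangle),\qquad w_j\ge0.$$

Here $w_1>0$, because the span of the basis contains the linear functions.

In our ranking, $\bar b_{z_0}-\bar b_{-z_0}=1$ and $\bar b_{z_l}-\bar b_{-z_l}=-J$ for $l\ge1$. Therefore

$$\mathbb E\,\Gamma(O)=2\sum_{\substack{j\le k\\ j\text{ odd}}}w_j\big(1-J^2C_j(t_0)\big). \tag{C.3}$$

**Low-degree kernels decay slowly.** Put $\eta=\Delta^2/2\le1/8$. We show by induction that the ratios $\rho_j=C_j(t_0)/C_{j-1}(t_0)$ are well defined and at least $1-2\eta$ for $1\le j\le k$.

We have $\rho_1=1-\eta$. If $\rho_j\ge1-2\eta$, then $1/\rho_j\le1+3\eta$. Since $d\ge20k\ge3j+2$, (C.2) gives

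$$\rho_{j+1}=t_0+\frac j{j+d-2}\Big(t_0-\frac1{\rho_j}\Big)\ge1-\eta-\frac14\cdot4\eta=1-2\eta.$$

Consequently, for all $j\le k$,

$$C_j(t_0)\ge(1-\Delta^2)^k\ge e^{-4k\Delta^2/3}\ge n^{-2/3}.$$

Finally, $n\le2J+3<J^3$, so $J^2C_j(t_0)>1$. Every bracket in (C.3) is negative and $w_1>0$, which gives $\mathbb E\,\Gamma(O)<0$.

Choose $O$ with $\Gamma(O)<0$. For these features, $r_{z_0}<r_{-z_0}$ for all sufficiently large $\lambda$. □
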